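# The smallest graphs with nonpolyhedral Lovász–Schrijver relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation $N_+^k(G)$ obtained by applying the semidefinite operator of Lovász and Schrijver $k$ times to the fractional stable set polytope of a graph $G$. Bianchi, Escalante, Nasini and Tunçel found an 8-node graph for which $N_+(G)$ is not a polyhedron, and expected smaller examples to exist. We prove that, for every $k\ge1$, the least number of nodes of a graph with nonpolyhedral $N_+^k(G)$ is exactly $3k+3$, and that $2^{\Theta(k^2)}$ nonisomorphic graphs attain it. For the graphs we construct, we enclose a boundary arc of a planar projection of $N_+^k(G)$ between two explicit tangent parabolas. We also find a valid inequality that defines no facet of $N_+^k(G)$, although it is not a nonnegative combination of other valid inequalities.

*Keywords:* Stable set problem, lift-and-project, semidefinite programming

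## 1. Introduction

For a graph $G$, let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors $\chi^S$ of its stable sets, and let

$$\mathrm{FRAC}(G):=\{x\in[0,1]^{V(G)}: x_u+x_v\le1\ \text{ for all } uv\in E(G)\}.$$

Lovász and Schrijver [7] introduced a sequence of convex sets leading from the second polytope to the first. Given a compact convex set $P\subseteq[0,1]^V$, write $\mathrm{cone}(P):=\{\mu\binom1x:\mu\ge0,\ x\in P\}$, with the new coordinate indexed by $0$. Let $M_+(P)$ consist of the symmetric positive semidefinite (PSD) matrices $Y$, indexed by $\{0\}\cup V$, such that

$$Ye_0=\mathrm{diag}(Y),\qquad Ye_v,\ Y(e_0-e_v)\in\mathrm{cone}(P)\quad\text{for all }v\in V.$$

The set $N_+(P)$ is defined by $\mathrm{cone}(N_+(P))=\{Ye_0:Y\in M_+(P)\}$. We put $N_+^0(G):=\mathrm{FRAC}(G)$ and $N_+^k(G):=N_+(N_+^{k-1}(G))$, and abbreviate $N_+^1(G)$ to $N_+(G)$. These sets are compact and convex, and they contain $\mathrm{STAB}(G)$. The *rank* of $G$ is the least $k$ with $N_+^k(G)=\mathrm{STAB}(G)$. It is at most the stability number $\alpha(G)$ [7], and it can also be bounded in terms of the number of nodes.

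**Theorem 1.1** (Lipták and Tunçel [6]). *The rank of a graph with $n$ nodes is at most $\lfloor n/3\rfloor$.*

Au and Tunçel [1] proved that this bound is attained for every value of the rank, settling a conjecture from [6].

The sequence therefore begins and ends with a polytope, and we are interested in its intermediate terms. The closely related theta body of $G$ is a polytope exactly when $G$ is perfect [5]. Bianchi, Escalante, Nasini and Tunçel [2] gave the first graph with nonpolyhedral $N_+(G)$. It has 8 nodes, and their proof uses its symmetries to factor the characteristic polynomial of a matrix in the lifted space. They considered smaller examples likely, and singled out the two 6-node graphs of rank 2, called $G_{LT}$ and $G_{EMN}$ [4, 6]. In [3] they conjectured that $N_+(G)$ is a polytope only when it equals $\mathrm{STAB}(G)$.

A rank lower bound, such as that of [1], exhibits a point of $N_+^k(G)$ outside $\mathrm{STAB}(G)$. To show that the boundary of $N_+^k(G)$ is curved, we will need inner and outer estimates that agree to first order. The usual source of outer estimates is the following result.

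**Lemma 1.2** ([7]). *Let $k\ge1$, $a\ge0$ and $b>0$. Suppose that, for every node $v$ with $a_v>0$, the inequality $a^Tx\le b$ holds on $N_+^{k-1}(G)\cap\{x:x_v=1\}$. Then it is valid for $N_+^k(G)$.*

It was shown in [2] that this lemma misses some valid inequalities, and strengthening it was one of the aims of that paper. We are led to three questions.

**Q.1.** Can Lemma 1.2 be strengthened so that it yields nonlinear constraints at every level?

**Q.2.** How small can a graph with nonpolyhedral $N_+^k(G)$ be?

**Q.3.** For such smallest graphs, how much can Lemma 1.2 lose?

We answer Q.1 in Section 2. In Section 3 we show that the answer to Q.2 is $3k+3$ nodes; for $k=1$ our examples are $G_{LT}$ and $G_{EMN}$. In Section 4 we answer Q.3 exactly for a one-parameter family of inequalities on our examples.

## 2. A quadratic constraint for $N_+^k(G)$

Let $G\ominus v$ be the graph obtained from $G$ by deleting $v$ and its neighbors. We use two standard properties of the operator.

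**(P1)** A point $x$ with $x_v=1$ lies in $N_+^k(G)$ if and only if it vanishes on the neighbors of $v$ and its restriction to $G\ominus v$ lies in $N_+^k(G\ominus v)$.

**(P2)** If $G'$ is a subgraph of $G$, restriction to $V(G')$ maps $N_+^k(G)$ into $N_+^k(G')$. The map is onto if $G'$ is an induced subgraph.

Both follow by induction on $k$. To restrict a point, take a principal submatrix. To extend it, append zero rows and columns and, in (P1), a copy of row and column $0$.

The next lemma allows the hypothesis of Lemma 1.2 to fail by an amount proportional to one variable. For $\sigma=0$, its proof is the argument of [7].

**Lemma 2.1.** *Let $k\ge1$, $a\ge0$, $b>0$, $\sigma\ge0$ and $w\in V(G)$, and put $s(x):=b-a^Tx$. Suppose that every $x\in N_+^{k-1}(G)$ satisfies*

1. *$s(x)\ge0$ if $x_w=1$;*
2. *$s(x)+\sigma x_w\ge0$ if $x_v=1$ for some $v\ne w$ with $a_v>0$.*

*Then every $x\in N_+^k(G)$ satisfies*

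$$s(x)^2\le b\,s(x)+\sigma(b-a_w)\,x_w .$$

**Proof.** Take $Y\in M_+(N_+^{k-1}(G))$ with $Ye_0=\binom1x$. Let $z:=\binom{b}{-a}$ and $s_v:=z^TYe_v$. A nonzero column $Ye_v$ is a positive multiple of some $\binom1y$ with $y\in N_+^{k-1}(G)$ and $y_v=1$. Hence $s_w\ge0$, and $a_vs_v\ge-\sigma a_vY_{vw}$ for $v\ne w$. Moreover,

$$\sum_{v\ne w}a_vY_{vw}=(b-a_w)x_w-s_w\le(b-a_w)x_w .$$

Since $Y$ is PSD and $Y_{00}=1$, the Cauchy–Schwarz inequality gives

$$s(x)^2=(z^TYe_0)^2\le z^TYz=b\,s(x)-\sum_v a_vs_v\le b\,s(x)+\sigma(b-a_w)x_w.\qquad\square$$

We apply the lemma to graphs built from tournaments.

**Definition 2.2.** Given a tournament $T$, the graph $H_T$ has three nodes for each vertex $i$ of $T$: a *hub* $i_0$ and two *wings* $i_1,i_2$. Its edges are $i_0i_1$ and $i_0i_2$ for every $i$, and $i_1j_2$ for every arc $(i,j)$.

For $k\ge0$, let $\mathcal F_k$ be the family of graphs obtained as follows. Start from $H_T$, where $T$ has $k$ vertices, and add a triangle on new nodes $p,q,w$. For every $i$, join $p$ to $i_1$, join $q$ to $i_2$, and join $w$ to one or both of $i_1,i_2$.

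The family $\mathcal F_0$ consists of a triangle. A member of $\mathcal F_1$ is a 5-hole together with a node adjacent to three or four consecutive nodes of the hole. These are $G_{LT}$ and $G_{EMN}$. In general, the members of $\mathcal F_k$ are *stretched cliques* in the sense of [1], and the graph $\mathcal A_{k+3}$ of that paper arises from a transitive tournament.

Every $G\in\mathcal F_k$ has $3k+3$ nodes and $\alpha(G)=k+1$. Indeed, a stable set contains at most one of the sets $\{p\},\{q\},\{w\},\{i_1,i_2\}$, so it has at most $k+1$ nodes. The hubs together with $p$ attain this bound. We write

$$\varepsilon(x):=\sum_{v\in V(G)}x_v-(k+1),$$

so that $\varepsilon\le0$ on $\mathrm{STAB}(G)$.

**Theorem 2.3.** *Let $k\ge1$ and $G\in\mathcal F_k$. Every $x\in N_+^k(G)$ satisfies*

$$(k+1)\,\varepsilon(x)+\varepsilon(x)^2\le x_w. \tag{1}$$

**Proof.** We use induction on $k$. From the preceding level we need only the linear consequence $(k+1)\varepsilon(x)\le x_w$ of (1). This also holds for $k=0$, where it reads $x_p+x_q\le1$.

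Let $x\in N_+^{k-1}(G)$ and $x_v=1$. We claim that

$$k\,\varepsilon(x)\le x_w. \tag{2}$$

If $v$ has degree at least 3, then $G\ominus v$ has at most $3k-1$ nodes. By Theorem 1.1 and (P1), we have $x\in\mathrm{STAB}(G)$, and so $\varepsilon(x)\le0$. This case includes $v\in\{p,q,w\}$.

Otherwise $v$ has degree 2, and we check that $G\ominus v\in\mathcal F_{k-1}$, with the same node $w$. This is clear if $v$ is a hub. If $v=i_1$, its only neighbors are $i_0$ and $p$. Then $i$ is a sink of $T$, and $i_2$ is adjacent to $q$, to $w$ and to every $j_1$ with $j\ne i$. Thus $i_2$ takes the role of $p$ in $G\ominus v$. The case $v=i_2$ is symmetric. Since $x_v=1$, the value of $\varepsilon$ is unchanged when we pass to $G\ominus v$. Now (2) follows from (P1) and the induction hypothesis.

Lemma 2.1, with $a$ the all-ones vector, $b=k+1$ and $\sigma=1/k$, yields (1). $\square$

## 3. Smallest graphs $G$ with nonpolyhedral $N_+^k(G)$

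We now construct points that satisfy (1) with equality up to second order. Following Au and Tunçel [1, Lemma 13], we start from a sum of rank-one matrices of maximum stable sets and subtract a multiple of the rank-one matrix of the hubs. Their argument uses an unspecified small multiple. We need the best possible multiple relative to $x_w$, and we have to carry it through all $k$ levels.

The induction is simpler in a slightly larger graph.

**Definition 3.1.** For a tournament $T$ with $m$ vertices, let $H_T^+$ be $H_T$ together with a node $w$ adjacent to all wings. We name the following stable sets of $H_T^+$:

- $D$ is the set of all hubs, and $B:=D\cup\{w\}$;
- $S_j:=(D\setminus\{j_0\})\cup\{j_1,j_2\}$ for every vertex $j$ of $T$;
- for $i\ne j$, the set $S_j^i$ is obtained from $S_j$ by replacing $i_0$ with $i_2$ if $(i,j)$ is an arc, and with $i_1$ otherwise.

Let $\mathcal S$ be the family of the $m^2$ sets $S_j$ and $S_j^i$. For a stable set $S$, put $\hat S:=\binom1{\chi^S}$ and $[S]:=\hat S\hat S^T$. Finally, let

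$$u:=\sum_{S\in\mathcal S}\hat S,\qquad u^i:=\sum_{S\in\mathcal S,\ i_0\in S}\hat S .$$

The set $D$ has $m$ nodes, while $B$ and the members of $\mathcal S$ have $m+1$. We will repeatedly use the fact that adding nonnegative multiples of vectors $\hat S$, with $S$ stable, preserves membership in $\mathrm{cone}(N_+^k(H_T^+))$.

The following identity will let us subtract $[D]$ without losing positive semidefiniteness.

**Lemma 3.2.** *If $1\le k\le m-2$, there are a stable set $D'$ and a vector $g=\sum_{S\in\mathcal S}c_S\hat S$ such that*

$$(k+1)\hat D=\hat D'+g,\qquad \sum_{S\in\mathcal S}|c_S|\le5k,\qquad c_S\ge-1\ \text{ for all }S\in\mathcal S .$$

**Proof.** A tournament has at most one source and at most one sink. Choose a set $J$ of $k$ vertices that are neither. For each $i\in J$, choose arcs $(i,j)$ and $(l,i)$. Then

$$\hat S_j^i-\hat S_j=e_{i_2}-e_{i_0},\qquad \hat S_l^i-\hat S_l=e_{i_1}-e_{i_0},\qquad \hat S_i=\hat D-e_{i_0}+e_{i_1}+e_{i_2},$$

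and consequently

$$\hat D+e_{i_0}=\hat S_i+\hat S_j+\hat S_l-\hat S_j^i-\hat S_l^i .$$

Let $g$ be the sum of these vectors over $i\in J$, and let $D':=D\setminus\{i_0:i\in J\}$. Then $\hat D'+g=(k+1)\hat D$. The expression for $g$ has $5k$ terms, and no set occurs twice with a negative sign. $\square$

Let $h_k:=\sum_{l=1}^k1/l$, with $h_0=0$. For a parameter $t\in(0,1]$, define

$$\tau_k:=\prod_{l=1}^k\frac{l-t}{l+1},\qquad \mu_k:=1+\frac{51\,h_k}{t}.$$

In particular $\tau_0=\mu_0=1$. Since $(k+1)\tau_k=\prod_{l=1}^k(1-t/l)$, we have $\tau_k\ge0$ and

$$\frac{1-t\,h_k}{k+1}\le\tau_k\le\frac1{k+1}. \tag{3}$$

**Lemma 3.3.** *Let $t\in(0,1]$, $k\ge0$ and $\lambda\in\{0,1\}$. For every tournament $T$ with $k+3-\lambda$ vertices,*

$$\mu_k\,u+\lambda\hat B-\tau_k\hat D\ \in\ \mathrm{cone}\big(N_+^k(H_T^+)\big). \tag{4}$$

**Proof.** We use induction on $k$, treating both values of $\lambda$ together.

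Let $k=0$, so that $T$ has $3-\lambda$ vertices. The vector $\sum_j\hat S_j+\lambda\hat B-\hat D$ has entry $2$ at index $0$, entry $\lambda$ at $w$, and entry $1$ at every other node. It therefore lies in $\mathrm{cone}(\mathrm{FRAC}(H_T^+))$. Adding the vectors $\hat S_j^i$ gives (4).

Now let $k\ge1$, and write $K:=\mathrm{cone}(N_+^{k-1}(H_T^+))$, $\mu:=\mu_{k-1}$ and $\tau:=\tau_{k-1}$. For every $i$ we have $H_T^+\ominus i_0=H_{T-i}^+$. Adding $i_0$ to the sets of Definition 3.1 for $T-i$ produces $D$, $B$ and the members of $\mathcal S$ that contain $i_0$. By (P1) and the induction hypothesis,

$$\mu\,u^i+\lambda\hat B-\tau\hat D\in K\qquad\text{for every }i. \tag{5}$$

We also have

$$\mu\,u-\tau\hat D\in K. \tag{6}$$

For $\lambda=0$, this follows from (5). For $\lambda=1$, the tournament has $(k-1)+3$ vertices, and (6) is the induction hypothesis for $T$ itself, with $0$ in place of $\lambda$.

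Take $D'$ and $g$ from Lemma 3.2, put $\theta:=\tau(1+t)/(k+1)^2$, and define

$$Y:=\Big(\mu+\frac{50\tau}{t}\Big)\sum_{S\in\mathcal S}[S]+\lambda[B]+\theta[D']-\tau[D].$$

This matrix is symmetric and satisfies $Ye_0=\mathrm{diag}(Y)$, because every $[S]$ does.

*The vectors $Ye_v$ and $Y(e_0-e_v)$ lie in $K$.* Let $f$ be $e_v$ or $e_0-e_v$. For every stable set $S$, we have $[S]f=(\hat S^Tf)\hat S$ with $\hat S^Tf\in\{0,1\}$. If $\hat D^Tf=0$, then $Yf$ is a nonnegative combination of vectors $\hat S$, so it lies in $K$. Otherwise there are two cases.

- For some $i$, the vector $f$ is $e_{i_0}$, $e_0-e_{i_1}$ or $e_0-e_{i_2}$. Then $\hat S^Tf=1$ for every stable set containing $i_0$, including $B$. Hence $Yf$ is the vector in (5) plus a nonnegative combination of vectors $\hat S$.
- The vector $f$ is $e_0-e_w$. Then $\hat S^Tf=1$ for every $S\in\mathcal S$. Hence $Yf$ is the vector in (6) plus such a combination.

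*The matrix $Y$ is PSD.* Let $z$ be any vector. We use Lemma 3.2 and the inequality $(\xi+\eta)^2\le(1+t)\xi^2+(1+1/t)\eta^2$ to obtain

$$\tau(z^T\hat D)^2\le\theta(z^T\hat D')^2+\frac{2\tau}{t(k+1)^2}(z^Tg)^2 .$$

By the Cauchy–Schwarz inequality, $(z^Tg)^2\le25k^2\sum_{S\in\mathcal S}(z^T\hat S)^2$. Therefore $z^TYz\ge0$.

It follows that $Ye_0\in\mathrm{cone}(N_+^k(H_T^+))$. Substituting $\hat D'=(k+1)\hat D-g$, and noting that $\tau-(k+1)\theta=\tau\frac{k-t}{k+1}=\tau_k$, we find

$$Ye_0=\sum_{S\in\mathcal S}\Big(\mu+\frac{50\tau}{t}-\theta c_S\Big)\hat S+\lambda\hat B-\tau_k\hat D .$$

Since $c_S\ge-1$ and $\theta\le\tau\le1/k$, every coefficient in the sum is at most $\mu+51/(kt)=\mu_k$. Raising these coefficients to $\mu_k$ gives (4). $\square$

For $G\in\mathcal F_k$ and $\beta\in[0,1]$, let

$$\varphi(\beta):=\max\{\varepsilon(x):x\in N_+^k(G),\ x_w=\beta\}.$$

This function describes the upper boundary of the image of $N_+^k(G)$ under the map $x\mapsto(x_w,\varepsilon(x))$. Our main theorem determines it to first order at the origin.

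**Theorem 3.4.** *Let $k\ge1$, $G\in\mathcal F_k$ and $C_k:=53(k+2)^2h_k^2$. For $0\le\beta\le1/C_k$,*

$$\beta-C_k\beta^2\ \le\ (k+1)\,\varphi(\beta)\ \le\ \beta-\varphi(\beta)^2. \tag{7}$$

*In particular, $N_+^k(G)$ is not a polyhedron.*

**Proof.** The upper bound is Theorem 2.3. Together with the stable set formed by $p$ and the hubs, it gives $\varphi(0)=0$.

For the lower bound, let $T$ be the tournament defining $G$. Extend it to a tournament $T^*$ on $k+2$ vertices by adding a source $r$ and a sink $r'$. Identifying $q$ with $r_1$ and $p$ with $r'_2$ makes $G$ a subgraph of $G^*:=H_{T^*}^+$. The four nodes of $G^*$ outside $G$ are covered by the two edges $r_0r_2$ and $r'_0r'_1$.

Given $0<\beta\le1/C_k$, set $t:=C_k\beta/h_k\in(0,1]$. By Lemma 3.3 with $\lambda=1$,

$$y:=\mu_ku+\hat B-\tau_k\hat D\in\mathrm{cone}(N_+^k(G^*)).$$

Its zeroth coordinate satisfies

$$y_0\le(k+2)^2\mu_k+1\le\frac{53(k+2)^2h_k}{t}=\frac1\beta .$$

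Add a nonnegative multiple of $u$ so that this coordinate becomes $1/\beta$, and then multiply by $\beta$. We obtain a point $x\in N_+^k(G^*)$ with $x_w=\beta$. Since $B$ and the members of $\mathcal S$ have $k+3$ nodes, whereas $D$ has $k+2$,

$$\sum_{v\in V(G^*)}x_v=k+3+\tau_k\beta .$$

The four nodes outside $G$ contribute at most $2$ to this sum. By (P2) and (3),

$$\varphi(\beta)\ge\tau_k\beta\ge\frac{(1-C_k\beta)\beta}{k+1},$$

which proves (7).

Suppose that $N_+^k(G)$ is a polyhedron. Then $\varphi$ is piecewise linear, so $\varphi(\beta)=\rho\beta$ for some $\rho$ and all small $\beta\ge0$. The lower bound in (7) forces $\rho\ge1/(k+1)$. The upper bound then fails for all small $\beta>0$. $\square$

We can now answer Q.2.

**Corollary 3.5.** *For every $k\ge1$, the least number of nodes of a graph with nonpolyhedral $N_+^k(G)$ is $3k+3$, and the least stability number of such a graph is $k+1$. At least $2^{\binom k2}/(3k+3)!$ nonisomorphic graphs attain both values.*

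**Proof.** If $|V(G)|\le3k+2$ or $\alpha(G)\le k$, then $G$ has rank at most $k$, and $N_+^k(G)$ is the polytope $\mathrm{STAB}(G)$. By Theorem 3.4, every member of $\mathcal F_k$ attains both values. The $2^{\binom k2}$ tournaments on a fixed vertex set give distinct labeled graphs, and an isomorphism class contains at most $(3k+3)!$ of them. $\square$

There are only $2^{O(k^2)}$ graphs on $3k+3$ nodes, so the number of smallest examples is $2^{\Theta(k^2)}$. For $k=1$, the graphs $G_{LT}$ and $G_{EMN}$ are the only 6-node graphs of rank 2 [4]. They are therefore exactly the smallest graphs with nonpolyhedral $N_+(G)$.

A single graph can be nonpolyhedral at every level that Theorem 1.1 permits.

**Corollary 3.6.** *If $G$ has an induced subgraph in $\mathcal F_k$, then $N_+^j(G)$ is nonpolyhedral for all $1\le j\le k$. Hence, for every $n\ge6$, there is an $n$-node graph $G$ such that $N_+^j(G)$ is a polyhedron only for $j=0$ and for $j\ge\lfloor n/3\rfloor$.*

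**Proof.** Passing to a subtournament gives an induced subgraph $G'\in\mathcal F_j$ of $G$. By (P2), the nonpolyhedral set $N_+^j(G')$ is a projection of $N_+^j(G)$. For the second assertion, add at most two isolated nodes to a member of $\mathcal F_{\lfloor n/3\rfloor-1}$. $\square$

The constant $C_k$ grows only polynomially, so we also obtain a quantitative form of the theorem of [1] that the bound in Theorem 1.1 is attained.

**Corollary 3.7.** *For $k\ge1$ and $G\in\mathcal F_k$,*

$$\frac1{212\,(k+1)(k+2)^2h_k^2}\ \le\ \max_{x\in N_+^k(G)}\sum_{v\in V(G)}x_v-\alpha(G)\ \le\ \frac1{k+1}.$$

**Proof.** For the lower bound, take $\beta=1/(2C_k)$ in (7). The upper bound follows from (1) and $x_w\le1$. $\square$

## 4. A sharp linear inequality for $N_+^k(G)$

Let $G\in\mathcal F_k$. For $0\le\gamma\le1$, the inequality

$$\sum_{v\ne w}x_v+\gamma\,x_w\le k+1 \tag{8}$$

is valid for $\mathrm{STAB}(G)$. We determine which of these inequalities hold after $k$ rounds, and which of them are detected by Lemma 1.2.

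**Theorem 4.1.** *Let $k\ge1$, $G\in\mathcal F_k$ and $0\le\gamma\le1$.*

1. *Inequality (8) is valid for $N_+^k(G)$ if and only if $\gamma\le k/(k+1)$.*
2. *It satisfies the hypothesis of Lemma 1.2 if and only if $\gamma\le(k-1)/k$.*
3. *For $\gamma=k/(k+1)$, it defines a face of $N_+^k(G)$ of codimension two, and it spans an extreme ray of the cone of valid inequalities for $N_+^k(G)$.*

**Proof.** Inequality (8) says that $\varepsilon(x)\le(1-\gamma)x_w$. Part 1 therefore follows from (1) and from the lower bound in (7) as $\beta\to0$.

In part 2, sufficiency is (2). For necessity, fix a hub at 1. By (P1), the corresponding inequality must be valid at level $k-1$ for a member of $\mathcal F_{k-1}$. If $k\ge2$, part 1 gives $\gamma\le(k-1)/k$. If $k=1$, the point $(\frac12,\frac12,\frac12)$ on the triangle gives $\gamma=0$.

For part 3, let $f(x):=x_w-(k+1)\varepsilon(x)$. By (1), the face defined by $f=0$ is

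$$F=\{x\in N_+^k(G):\varepsilon(x)=0,\ x_w=0\}.$$

Let $D$ be the set of hubs of $G$. The face $F$ contains the incidence vectors of $D\cup\{p\}$ and $D\cup\{q\}$. For every $i$, it also contains those of the three sets obtained from $D\setminus\{i_0\}$ by adding $\{p,i_2\}$, $\{q,i_1\}$ or $\{i_1,i_2\}$. The span of the differences of these vectors contains

$$e_p-e_q,\qquad e_{i_1}-e_{i_0},\qquad e_{i_2}-e_{i_0},\qquad e_{i_0}-e_p .$$

Thus $\dim F=3k+1=|V(G)|-2$.

Suppose that $f=f_1+f_2$, where $f_1$ and $f_2$ are affine and nonnegative on $N_+^k(G)$. Both vanish on $F$, so $f_l=\xi_l\,x_w-\eta_l\,\varepsilon$ for some real numbers $\xi_l,\eta_l$. Evaluating at $x=0$ gives $\eta_l\ge0$. The lower bound in (7) then gives $(k+1)\xi_l\ge\eta_l$. The sum of these two inequalities holds with equality, so each of them does. Hence $f_1$ and $f_2$ are nonnegative multiples of $f$. $\square$

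Part 1 shows that the coefficient of $x_w$ in Lemma 2.1 cannot be reduced in general, at any level $k$. The extreme ray in part 3 is not exposed, because every point of $N_+^k(G)$ with $f=0$ also has $x_w=0$. All faces of a spectrahedron are exposed [8]. Therefore, for $G\in\mathcal F_k$, the cone of valid inequalities for $N_+^k(G)$ is not a spectrahedron.

For $k\ge2$, our results do not list all the smallest graphs with nonpolyhedral $N_+^k(G)$. Each of them has $3k+3$ nodes and rank $k+1$, and we do not know whether these two conditions are sufficient.
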